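# Sharp Limits of Directional Excitation for Ocean-Current Estimation by Underactuated AUVs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately an underactuated AUV can estimate an ocean current under the directional-Gramian condition of Sabouri (2026). The setting is a nonlinear slender-body model with zero roll rate, bounded angular acceleration, exact attitude and rate measurements, and bounded errors elsewhere. For a small excitation level $\alpha$, the best accuracy that any observer can guarantee over all manoeuvres of that level is found up to constants, provided the transverse load is the dominant uncertainty. Until the error reaches the scale of that load or of the current, surge-speed noise is amplified by $\alpha^{-1}$, whereas current drift, surge-force error and transverse velocity noise are amplified by $\alpha^{-1/2}$. The leading constant of the $\alpha^{-1}$ term is obtained exactly for the componentwise error. An explicit observer attains both orders without a cross-flow model.

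If the roll angle, rather than the roll rate, is held at zero, even a perfectly conditioned Gramian can leave the current unidentifiable under uncertain transverse loads. For a pitch limit $\theta_{\max}<45^\circ$, the sharp noise-free threshold on the condition number, over all window lengths, is $\cot^2\theta_{\max}$.

## 1. Introduction

### 1.1 Motivation

An autonomous underwater vehicle (AUV) without a flow sensor must infer the current from the forces acting on it. If the transverse loads are uncertain, the surge equation becomes the main source of information. It reveals the transverse current only while the vehicle turns. A designer therefore needs to know what accuracy a given amount of turning guarantees.

### 1.2 Present study

Sabouri [1] measures turning by the directional Gramian

$$
\Gamma(t)=\int_t^{t+T}\mathbf d\,\mathbf d^\top dt',\qquad \mathbf d=(r,-q),
$$

where $q,r$ are the pitch and yaw rates. Theorem 1 of [1] bounds the ultimate error of a three-stage observer by an expression containing $c_c\bar c_1+c_y\sigma_y/\sqrt{\alpha_{\rm PE}}$. Here $\bar c_1$ bounds the current drift, $\sigma_y$ bounds the velocity noise, and $\alpha_{\rm PE}$ is a normalised lower bound on $\Gamma$. The accompanying proof suggests the better exponent $1/4$. The constants are allowed to depend on $\alpha_{\rm PE}$, however, and the bound has no term for the plant's residual disturbance or for noise in the surge-speed sensor. The true dependence on excitation is thus left open.

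Model-based current observers appear in [3,4], and excitation conditions for the related Pitot-tube problem appear in [5,6]. The closest sharp results come from two other lines of work. Chitour, Mason and Prandi [7] determine the worst-case orders of the decay rate and $\mathcal L_2$ gain of persistently excited gradient flows. Levant [8] and Seeber and Haimovich [9] bound the accuracy of arbitrary differentiators by Landau–Kolmogorov arguments. Neither line gives a limit for arbitrary observers in terms of an angular-rate Gramian.

### 1.3 Objectives and contributions

Let $\Gamma\succeq\alpha TI_2$ with $\alpha$ small. Write $\sigma_u$ for the surge-speed noise bound, $\bar\delta_t$ for the transverse-load bound, and $s$ for the sum of the drift, surge-force and velocity-noise bounds. For the model of Section 2, the contributions are the following.

First, when $s\le\bar\delta_t$, the minimax error over all observers and admissible manoeuvres has the order

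$$
\min\Big\{1,\ \bar\delta_t,\ \frac{s}{\sqrt\alpha}+\frac{\sigma_u}{\alpha}\Big\}.\tag{1}
$$

Second, the leading constant of the $\sigma_u/\alpha$ term is determined for the componentwise error. It depends on the inertias and the angular-acceleration bound, and contains no drag coefficient.

Third, an explicit observer attains the last entry of (1), up to constants, from the surge model alone.

Finally, at zero roll angle, with a constant current and uncertain transverse loads, the Gramian condition is shown to be neither necessary nor sufficient for noise-free identifiability. A sharp condition-number test is given.

Table 1 records the origin of the tools.

*Table 1. Borrowed tools and their use here.*

| Borrowed tool | Use in this paper |
|---|---|
| Indistinguishable pairs and central estimates [8,9,11] | Matching bounds for the nonlinear vehicle |
| Extremality of Euler splines [10] | Worst manoeuvre and exact constant |
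| Backward integration of an unstable inverse [12] | Order-optimal observer |
| Dissipativity of damping, as in [3] | Bound that needs no excitation |
| Parallel frames [13] | Roll correction of the Gramian |

### 1.4 Paper organisation

Section 2 states the problem, and Section 3 gives the limits. Section 4 constructs the observer. Sections 5 and 6 discuss the results and conclude. The longer proofs are in Appendix A.

## 2. System Description and Problem Formulation

### 2.1 Underactuated AUV model

Body-frame vectors are split into a surge entry and a transverse pair. Let $\nu=(u,\nu_\perp)$ be the translational ground velocity, $\nu_c=(u_c,\nu_{c\perp})$ the current, and $\nu_r=\nu-\nu_c$. As in [1, Eqs. (3)–(4)], the angular velocity is $\omega=(0,q,r)$. With attitude $R\in\mathrm{SO}(3)$, thrust $\tau_u$ and fin inputs $\tau_f\in\mathbb R^2$, the model is

$$
M(\dot\nu+\iota\,\omega\times\nu_c)=-\omega\times M\nu_r-H(\nu_r)+(\tau_u,G_\epsilon\tau_f)+(\delta_u,\delta_\perp),\tag{2}
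$$

$$
\dot{\mathbf d}=F(\nu_r,\mathbf d,R)+G\tau_f+\delta_\omega,\tag{3}
$$

$$
\dot\nu_c=-\omega\times\nu_c+w,\qquad \dot R=R[\omega]_\times.\tag{4}
$$

The choice $\iota=0$ gives the form used in [1]. The choice $\iota=1$ gives, for a constant current, the relative-velocity form of [2]. All results hold for both.

**Assumption 1 (Vehicle).** $M=\mathrm{diag}(m_u,m_t,m_t)$ with $m_t>m_u>0$. The drag acts componentwise, with $H_i(\xi)=A_i\xi+B_i\xi|\xi|$ and $A_i,B_i>0$. The constant matrix $G$ is invertible, and the constant fin coupling $G_\epsilon$ is arbitrary. The map $F$ is locally Lipschitz and grows at most linearly in $\nu_{r\perp}$ for bounded $u_r,\mathbf d$.

Put $h=H_1$ and $\kappa=m_t-\iota m_u>0$. Since $\omega\times(x,z)=(-\mathbf d^\top z,\ x\mathbf d)$, the surge row is

$$
m_u\dot u=m_t\mathbf d^\top\nu_\perp-\kappa\,\mathbf d^\top\nu_{c\perp}-h(u-u_c)+\tau_u+\delta_u.\tag{5}
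$$

The variable $\eta=m_uu+\kappa u_c$ eliminates the transverse current:

$$
\dot\eta=m_t\mathbf d^\top\nu_\perp-h(u-u_c)+\tau_u+\delta_u+\kappa w_1.\tag{6}
$$

**Assumption 2 (Motion).** For fixed positive bounds with $u_{\min}<u_{\max}$ and $\theta_{\max}<\pi/2$,

$$
u\in[u_{\min},u_{\max}],\quad \|\nu_c\|\le V_{cM},\quad |\theta|\le\theta_{\max},\quad \|\mathbf d\|\le\Omega,\quad \|\dot{\mathbf d}\|\le\Lambda,
$$

where $\sin\theta=-R_{31}$. An attitude history obeying the last three bounds is called a *manoeuvre*.

**Assumption 3 (Uncertainty and measurement).** The unknown inputs satisfy

$$
\|w\|\le\bar c_1,\qquad |\delta_u|\le\bar\delta_u,\qquad \|(\delta_\perp,\delta_\omega)\|\le\bar\delta_t.
$$

The *data* are $R,\mathbf d,\tau_u,\tau_f$ and a measurable signal $y$ with

$$
\|y-\nu\|\le\sigma_y,\qquad |y_1-u|\le\sigma_u\le\sigma_y.
$$

In [1], $y_1$ is supplied by the Doppler log and $y_\perp$ by differentiated position.

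**Assumption 4 (Directional excitation).** $\Gamma(t)\succeq\alpha TI_2$ for all $t\ge0$.

This is condition (E2) of [1], with $\alpha=(q_{\max}^2+r_{\max}^2)\alpha_{\rm PE}$.

### 2.2 Estimation problem

A *scenario* is a locally absolutely continuous solution of (2)–(4) on $[0,\infty)$, together with its inputs and data, that obeys Assumptions 1–3. It is *admissible* if Assumption 4 also holds. An *observer* is any rule that assigns $\hat\nu_c(t)$ to the data on $[0,t]$.

**Problem 1.** Determine the componentwise minimax error

$$
\mathcal E=\inf_{\text{observers}}\ \limsup_{t\to\infty}\ \sup_{\text{admissible scenarios}}\|\hat\nu_c(t)-\nu_c(t)\|_\infty.
$$

Units are fixed throughout. The positive constants $c,C,\alpha_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the model, the bounds of Assumption 2, and $T$. They do not depend on $\alpha$ or on the bounds of Assumption 3, and may change from line to line. Define

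$$
s=\bar c_1+\bar\delta_u+\sigma_y,\qquad K_\star=\frac{2m_u\Lambda}{3\kappa},\qquad L=\frac{\kappa}{A_1}\ln\frac1\alpha\quad(\alpha<1).
$$

With $U=u_{\max}+V_{cM}$, the secant slopes of $h$ on $[-U,U]$ lie in $[A_1,D_+]$, where $D_+=A_1+2B_1U$.

## 3. Main Results

### 3.1 Information in the surge channel

The first lemma shows that the surge current can be recovered after a delay $L$.

**Lemma 1 (Backward contraction).** *Let $t=t_0+T+L$. On $[t_0,t]$, let $\zeta=m_un_1+\kappa x$ be absolutely continuous and satisfy*

$$
\dot\zeta=m_t\mathbf d^\top n_\perp-D\,(n_1-x)+\beta,\tag{7}
$$

*where $D(\cdot)\in[A_1,D_+]$, $\|n\|\le2\sigma_y$ and $|\beta|\le2(1+\kappa)s$. Then $x=O(\varepsilon)$ and $\dot\zeta=O(\varepsilon)$ on $[t_0,t_0+T]$, with $\varepsilon=s+\alpha|x(t)|$.*

*Proof.* Substitution for $x$ gives $\dot\zeta=(D/\kappa)\zeta+O(s)$. Integrating backwards,

$$
|\zeta(t')|\le e^{-A_1(t-t')/\kappa}|\zeta(t)|+Cs.
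$$

For $t'\le t-L$ the exponential is at most $\alpha$. Hence $\zeta=O(\varepsilon)$ there, and both claims follow. ∎

The exact constant comes from a perturbed, finite-window form of a special case of the Bojanov–Naidenov inequality [10].

**Lemma 2 (Mean-square bound).** *Let $g$ be $\Lambda_g$-Lipschitz on an interval $I$ of length $T$, and let $S,\gamma\ge0$. If $|\int_Jg|\le2S+\gamma|J|$ for every subinterval $J$, then*

$$
\Big(\frac1T\int_Ig^2\Big)^{1/2}\le\sqrt{\tfrac23\Lambda_gS}+\gamma+\frac{6S}{T}.
$$

The lower bounds reduce to one linear equation, with no linearisation error. Set $u_0=(u_{\min}+u_{\max})/2$ and $D_0=A_1+2B_1u_0$.

**Lemma 3 (Indistinguishable currents).** *For each $C_0>0$ there is $c>0$ with the following property. Fix a manoeuvre and $0\le Z\le c\min\{1,\bar\delta_t\}$. Let Lipschitz functions $n$, $e=(x,z)$ and a measurable function $\delta$ satisfy*

$$
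m_u\dot n_1=m_t\mathbf d^\top n_\perp-\kappa\,\mathbf d^\top z-D_0(n_1-x)+\delta,\tag{8}
$$

*together with $\|n\|+\|\dot n_\perp\|+\|e\|\le C_0Z$ and*

$$
|n_1|\le\sigma_u,\quad \|n\|\le\sigma_y,\quad |\delta|\le\bar\delta_u,\quad \|\dot e+\omega\times e\|\le\bar c_1.
$$

*Then two scenarios on this manoeuvre have currents $e$ and $-e$ and identical data for all time.*

Lemmas 2 and 3 are proved in Appendix A.

### 3.2 Minimax accuracy law

**Theorem 1 (Accuracy under directional excitation).** *Under Assumptions 1–4, for $0<\alpha\le\alpha_0$ and all values of the uncertainty bounds,*

$$
\mathcal E\le\min\Big\{V_{cM},\ C(s+\bar\delta_t),\ K_\star\frac{\sigma_u}{\alpha}+C\frac{s}{\sqrt\alpha}\Big\},\tag{9}
$$

$$
\mathcal E\ge\min\Big\{c,\ c\bar\delta_t,\ \max\Big[(1-C\sqrt\alpha)K_\star\frac{\sigma_u}{\alpha},\ c\frac{s}{\sqrt\alpha}\Big]\Big\}.\tag{10}
$$

*The bound $\mathcal E\le C(s+\bar\delta_t)$ also holds without Assumption 4.*

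*Proof.* See Appendix A. ∎

Comparing (9) with (10) gives the following.

**Corollary 1 (Order and exact constant).** *If $\alpha\le\alpha_0$ and $s\le\bar\delta_t$, then $\mathcal E$ has the order (1). If $\bar\delta_t>0$ is fixed while $\alpha\to0$, $\sigma_u/\alpha\to0$ and $s\sqrt\alpha/\sigma_u\to0$, then*

$$
\mathcal E=(1+o(1))\,\frac{2m_u\Lambda}{3\kappa}\,\frac{\sigma_u}{\alpha}.
$$

The extremal manoeuvre is a steady turn with a small, fast pitch oscillation. Its pitch rate has order $\sqrt\alpha$, which satisfies the Gramian test. Its pitch angle has order $\alpha$ only, so a vertical current $Z$ changes the surge speed by $O(\alpha Z)$. Requiring smoother manoeuvres weakens this effect, but no finite number of bounded derivatives restores the exponent $1/2$.

**Corollary 2 (Smoother manoeuvres).** *Fix an integer $k\ge2$ and $\Lambda_k>0$, and require in addition that $\mathbf d^{(k-1)}$ be $\Lambda_k$-Lipschitz. For $s\le\bar\delta_t$ and $\alpha\le\alpha_0$,*

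$$
\mathcal E\asymp\min\big\{1,\ \bar\delta_t,\ s\,\alpha^{-1/2}+\sigma_u\,\alpha^{-(k+1)/(2k)}\big\},
$$

*where the constants also depend on $k$ and $\Lambda_k$.*

*Proof.* See Appendix A. ∎

**Remark 1 (Position fixes).** The lower bound (10) remains valid if the data also include position, with an error bound of at least $C\sqrt\alpha\,\sigma_y$. This is verified at the end of its proof.

### 3.3 Zero roll angle

In [1] the attitude is parametrised by pitch and yaw alone, while the current is propagated with zero roll rate. For $R=R_z(\psi)R_y(\theta)$, however,

$$
\omega=(p,q,r)=(-\dot\psi\sin\theta,\ \dot\theta,\ \dot\psi\cos\theta).\tag{11}
$$

The two conventions agree only when $r\tan\theta=0$. This subsection uses (11) in (2)–(4). Call a manoeuvre *blind* if two scenarios on it have different currents and identical data for all time.

**Theorem 2 (Sharp identifiability threshold).** *Adopt (11) and Assumptions 1–3, with $s=0$ and $\bar\delta_t>0$.*

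*(a) A manoeuvre is blind if and only if the first column of $R$ stays in a fixed plane through the origin. In that case every observer has worst-case error at least $c\min\{1,\bar\delta_t\}$ at every time.*

*(b) Let $\theta_{\max}<\pi/4$. If $\Gamma$ is nonsingular on some window, with $\mathrm{cond}\,\Gamma<\cot^2\theta_{\max}$, then the manoeuvre is not blind.*

*(c) For every $\chi>\max\{1,\cot^2\theta_{\max}\}$, there are a window length $T$ and a blind $T$-periodic manoeuvre with $\mathrm{cond}\,\Gamma<\chi$.*

*(d) Let $\theta_{\max}\ge\pi/3$, and let the vehicle axis rotate at a small constant rate $\varpi>0$ in a plane inclined at $60^\circ$. This manoeuvre is blind, although $\Gamma=\pi\varpi I_2$ for $T=2\pi/\varpi$.*

*Proof.* See Appendix A. ∎

Conversely, a steady helix with nonzero pitch has a Gramian of rank one, yet it is not blind by (a).

**Remark 2 (Roll-corrected Gramian).** Rotating $\mathbf d$ and all transverse vectors through the angle $\int_0^tp$ expresses them in a parallel frame [13]. Equations (4)–(6) then regain their zero-roll-rate form. The last bound in (9) and Theorem 3 below use only those equations. Both therefore hold under roll when Assumptions 2 and 4 are imposed on the rotated $\mathbf d$.

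## 4. Implementation Form

The proof of (9) uses a set-membership estimate. The following observer needs only a scalar integration, a $2\times2$ linear solve and a rotation. Let $\bar h$ equal $h$ on $[-U,U]$ and continue with slope $D_+$ outside.

**Algorithm 1 (Backward-sweep observer).** Put $t_j=L+jT$ for $j\ge1$, and $\hat\nu_c=0$ before $t_1$. At time $t_j$, let $a=(j-1)T$ and $I=[a,a+T]$.

1. *Backward sweep.* From the terminal value $\hat x(t_j)=\hat u_c(t_j^-)$, solve down to time $a$
$$
\dot{\hat\eta}=m_t\mathbf d^\top y_\perp-\bar h(y_1-\hat x)+\tau_u,\qquad \hat x=(\hat\eta-m_uy_1)/\kappa.
$$

2. *Gramian solve.* Compute $\hat z=\Gamma(a)^{-1}\mathcal J[\hat x]$, where
$$
\mathcal J[f]=\big[\mathbf d f\big]_a^{a+T}-\int_I\dot{\mathbf d}f\,dt+\int_I\mathbf d\,\mathbf d^\top\Big(\int_a^t\mathbf d f\,dt'\Big)dt.
$$

3. *Prediction.* Solve $\dot{\hat\nu}_c=-\omega\times\hat\nu_c$ from the value $(\hat x(a),\hat z)$ at time $a$. Output this solution on $[t_j,t_{j+1})$.

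The algorithm requires neither the transverse hydrodynamics nor any bound from Assumption 3.

**Theorem 3 (Observer bound).** *Under Assumptions 1–4 with $\alpha\le\alpha_0$, Algorithm 1 satisfies, on $[t_j,t_{j+1})$,*

$$
\|\hat\nu_c-\nu_c\|\le\frac{m_u}{\kappa}\Big(\Lambda+\frac{2\Omega}{T}\Big)\frac{\sigma_u}{\alpha}+C\frac{s}{\sqrt\alpha}+2^{-j}V_{cM}.
$$

*Proof.* See Appendix A. ∎

The leading coefficient is $\frac32\big(1+\frac{2\Omega}{\Lambda T}\big)$ times the optimal constant $K_\star$.

## 5. Discussion

### 5.1 Comparison with the earlier certificate

Three conclusions about [1, Theorem 1] follow for the present model.

*(i) With exact transverse loads, the excitation factor can be removed.* Setting $\bar\delta_t=0$ gives $\mathcal E\le Cs$ on all manoeuvres, including straight flight.

*(ii) With uncertain transverse loads, the exponent $1/2$ cannot be improved.* For fixed $\bar\delta_t>0$, no observer guarantees an error $O(\sigma_y\alpha^{-1/4})$, even with exact surge speed and $\bar c_1=\bar\delta_u=0$. The drift coefficient must also grow at least like $\alpha^{-1/2}$.

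*(iii) With surge-speed noise as well, the exponent $1/2$ cannot be attained.* The correct exponent for that noise is $1$.

The scheduling range $\cos\theta\ge0.878$ of [1] gives $\cot^2\theta_{\max}\approx3.4$. The condition numbers reported there for the three manoeuvring references range from 1819 to 2838. Those references need not be blind, but they are far from passing the test of Theorem 2(b).

### 5.2 Scope of the results

Theorem 1 describes what the level $\alpha$ guarantees in the worst case, and a particular manoeuvre may do better. Errors are bounded and deterministic, and attitude and angular rates are exact. The constants $c,C,\alpha_0$ have not been evaluated. No claim about closed-loop tracking is made.

## 6. Conclusion

For a slender vehicle with zero roll rate, weak excitation and dominant transverse uncertainty, the accuracy guaranteed by the directional Gramian has the order (1). The surge-noise term has the exact leading constant $2m_u\Lambda/(3\kappa)$, and an explicit observer attains both excitation exponents. At zero roll angle, positivity of the Gramian alone does not certify identifiability under uncertain transverse loads. The roll correction or the condition-number test restores a certificate.

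## Appendix A. Deferred proofs

### Proof of Lemma 2

Put $\gamma'=\gamma+2S/T$ and $v=(|g|-\gamma')_+$. The mean of $g$ has modulus at most $\gamma'$, so $v$ has a zero in $I$. On each component $J$ of $\{v>0\}$, the sign of $g$ is constant, and hence $Q:=\int_Jv\le2S$.

If $v$ vanishes at an endpoint $a$ of $J$, then $|(v^2)'|\le2\Lambda_gv$ gives $v(t)^2\le2\Lambda_g|\int_a^tv|$.

Suppose that $v$ vanishes at both endpoints. Then $Q\le\Lambda_g|J|^2/4$. Using $\xi=\int v$ as the integration variable from each end,

$$
\int_Jv^2\le2\int_0^{Q/2}\sqrt{2\Lambda_g\xi}\,d\xi=\tfrac23\sqrt{\Lambda_g}\,Q^{3/2}\le\tfrac13\Lambda_gQ|J|\le\tfrac23\Lambda_gS|J|.
$$

At most two components have only one vanishing endpoint. Each contributes at most $\int_0^{2S}\sqrt{2\Lambda_g\xi}\,d\xi=\frac83\sqrt{\Lambda_g}S^{3/2}$. Therefore

$$
\frac1T\int_Iv^2\le\tfrac23\Lambda_gS+\frac{16S}{3T}\sqrt{\Lambda_gS}\le\Big(\sqrt{\tfrac23\Lambda_gS}+\frac{4S}{T}\Big)^2.
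$$

Since $|g|\le v+\gamma'$, Minkowski's inequality completes the proof. ∎

### Proof of Lemma 3

First construct a nominal velocity $\nu^0=(u_0,\nu^0_\perp)$ with zero current and zero disturbances. Solve (3) for $\tau_f$ along the given manoeuvre, and substitute into the transverse rows of (2), starting from $\nu^0_\perp(0)=0$. By Assumptions 1 and 2,

$$
\frac{d}{dt}\|\nu_\perp^0\|^2\le C\big(1+\|\nu_\perp^0\|^2\big)-c\|\nu_\perp^0\|^3.
$$

Thus $\nu^0$ and $\tau_f$ exist for all time and are bounded by $C$.

Keep this $\tau_f$, and set

$$
\nu^\pm=\nu^0\pm n,\qquad \nu_c^\pm=\pm e,\qquad \delta_u^\pm=\pm\delta,\qquad y=\nu^0.
$$

For small $c$, Assumption 2 holds and $|n_1-x|\le u_0$. Quadratic drag satisfies the identity

$$
h(u_0+\xi)-h(u_0-\xi)=2D_0\xi\qquad(|\xi|\le u_0).
$$

Hence (8) is exactly half the difference of the two surge equations. Choose the common thrust $\tau_u$ so that their sum holds.

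The remaining rows of (2)–(3) define $\delta_\perp^\pm$ and $\delta_\omega^\pm$. By local Lipschitz continuity, their norm is at most $C(\|n\|+\|\dot n_\perp\|+\|e\|)$, which is at most $\bar\delta_t$ for small $c$. The other bounds of Assumption 3 hold by hypothesis.

The same proof applies under (11), since $p$ is absent from the surge row and $|p|\le\Omega\tan\theta_{\max}$. ∎

### Proof of Theorem 1: upper bound

The zero estimate gives the bound $V_{cM}$. For the other two, estimate each coordinate of $\nu_c(t)$ by the midpoint of its range over all admissible scenarios consistent with the data.

Take two such scenarios. Let $n$ be the difference of their ground velocities and $e=(x,z)$ the difference of their currents. Then $\|n\|\le2\sigma_y$ and $|n_1|\le2\sigma_u$ on $[0,t]$. The midpoint error is at most half the supremum of $\|e(t)\|$ over these pairs.

*Step 1: the surge current.* Let $t_0=t-L-T\ge0$ and $I=[t_0,t_0+T]$. Subtracting the two copies of (6) gives (7), with $D$ a secant slope of $h$. By Lemma 1, $x$ and $\dot\zeta$ are $O(\varepsilon)$ on $I$, where $\varepsilon=s+\alpha\|e(t)\|$. From (4),

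$$
\dot x=\mathbf d^\top z+O(s),\qquad \dot z=-x\mathbf d+O(s).
$$

Thus $z=z(t_0)+O(\varepsilon)$ on $I$.

*Step 2: the transverse current.* Put $Z=\|z(t_0)\|$ and $g=\mathbf d^\top z(t_0)$. On $I$,

$$
g=\dot x+O(\varepsilon)=-\frac{m_u}{\kappa}\dot n_1+O(\varepsilon).
$$

Lemma 2 therefore applies with $\Lambda_g=\Lambda Z$, $S=2m_u\sigma_u/\kappa$ and $\gamma=C\varepsilon$. Together with Assumption 4, it gives

$$
\sqrt\alpha\,Z\le\sqrt{2K_\star\sigma_uZ}+C\varepsilon.
$$

Since $\sqrt{2K_\star\sigma_uZ/\alpha}\le K_\star\sigma_u/\alpha+Z/2$, it follows that

$$
Z\le2K_\star\sigma_u/\alpha+C\varepsilon/\sqrt\alpha.
$$

*Step 3: return to time $t$.* Equation (4) gives $\|e(t)\|\le\|e(t_0)\|+2\bar c_1(L+T)$, and $L+T\le C/\sqrt\alpha$. Hence

$$
(1-C\sqrt\alpha)\|e(t)\|\le2K_\star\sigma_u/\alpha+Cs/\sqrt\alpha.
$$

For small $\alpha$, division by $1-C\sqrt\alpha$ changes the first term by $O(\sigma_u/\sqrt\alpha)$. Because $\sigma_u\le s$, the last bound in (9) follows.

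*Step 4: the bound without excitation.* Let $\xi=n-e$ be the difference of the relative velocities. Put $\kappa_1=m_t+(1-\iota)m_u$ and $\kappa_2=m_u+(1-\iota)m_t$. Equations (2) and (4) give

$$
\begin{aligned}
m_u\dot\xi_1&=\kappa_1\mathbf d^\top\xi_\perp-D_1\xi_1+O(s),\\
m_t\dot\xi_\perp&=-\kappa_2\xi_1\mathbf d-\mathrm{diag}(D_2,D_3)\,\xi_\perp+O(s+\bar\delta_t),
\end{aligned}
$$

with secant slopes $D_i\ge A_i$. For $W=\kappa_2m_u\xi_1^2+\kappa_1m_t\|\xi_\perp\|^2$, the cross terms cancel, and

$$
\dot W\le-cW+C(s+\bar\delta_t)^2.
$$

Since $\|\xi(0)\|\le2V_{cM}+2\sigma_y$, this yields $\|e(t)\|\le C(s+\bar\delta_t)+C\exp(-ct)$, uniformly over all pairs. ∎

### Proof of Theorem 1: lower bound

If currents $\pm e$ produce identical data, every estimate is at distance at least $\|e\|_\infty$ from one of them. It suffices to construct such pairs through Lemma 3.

*Step 1: a family of manoeuvres.* For an integer $N\ge1$, set

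$$
\rho=\min\{\Omega/2,\ 1/T\},\qquad P=T/N,\qquad \mu=\frac{\sqrt\alpha}{1-1/(2N^2)}.
$$

Call $f$ *antiperiodic* if $f(t+P/2)=-f(t)$. Let $\vartheta$ be antiperiodic with a Lipschitz derivative. Suppose that $\dot\vartheta$ has root mean square $\mu$, that $|\dot\vartheta|\le2\mu$, and that $\vartheta_0:=\max|\vartheta|\le\mu P/4$. Define

$$
\phi=\rho\int_0^t\tan\vartheta,\qquad \mathbf a=(\cos\phi,\sin\phi),\qquad \mathbf b=(-\sin\phi,\cos\phi),
$$

$$
\mathbf d=\rho\,\mathbf a+\dot\vartheta\,\mathbf b,\qquad \mathbf k=(\sin\vartheta,\ \cos\vartheta\,\mathbf b).
$$

Differentiation gives $\dot{\mathbf k}=-\omega\times\mathbf k$ and

$$
\dot{\mathbf d}=(\ddot\vartheta+\rho^2\tan\vartheta)\,\mathbf b-\rho\dot\vartheta\tan\vartheta\,\mathbf a.\tag{12}
$$

Choose $R(0)$ so that the constant vector $R\mathbf k$ is vertical. Then $|\theta|=|\vartheta|$. For small $\alpha$, one has $|\theta|\le\theta_{\max}$, $\mu\le\rho$ and $\|\mathbf d\|\le2\rho\le\Omega$.

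The function $\phi$ is $P$-periodic, so $|\phi|\le\frac12\rho P\tan\vartheta_0\le\rho P\vartheta_0$. Consequently

$$
\|\mathbf d-(\rho,\dot\vartheta)\|\le2\rho^2P\vartheta_0\le\mu/(2N^2).
$$

On any window of length $T$, the mean outer product of $(\rho,\dot\vartheta)$ is $\mathrm{diag}(\rho^2,\mu^2)$. Every unit projection of $\mathbf d$ thus has root mean square at least $\mu-\mu/(2N^2)=\sqrt\alpha$. This is Assumption 4.

*Step 2: the waveform.* Take the antiperiodic quadratic Euler spline given on $[0,P/2]$ by

$$
\vartheta(t)=\tfrac12\Lambda_0\,t\,(P/2-t),\qquad \Lambda_0=4\sqrt3\,\mu/P.
$$

Its derivative has root mean square $\mu$ and maximum $\sqrt3\mu$, and $\vartheta_0=\sqrt3\mu P/8$. Step 1 therefore applies.

The *slow* manoeuvre has $N=1$. By (12), it satisfies $\|\dot{\mathbf d}\|\le C\sqrt\alpha\le\Lambda$.

The *fast* manoeuvre has $N=\lfloor N_*\rfloor-1$, where $N_*=\Lambda T/(4\sqrt{3\alpha})$. For it,

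$$
\Lambda_0=\Lambda\frac{N}{N_*}(1+O(\alpha))\le\Lambda-c\sqrt\alpha,\qquad P=O(\sqrt\alpha),\qquad \vartheta_0=\frac{3\alpha}{2\Lambda}(1+O(\sqrt\alpha)).\tag{13}
$$

By (12), $\|\dot{\mathbf d}\|\le\Lambda_0+O(\alpha)\le\Lambda$. Both manoeuvres thus meet all the required bounds.

*Step 3: surge-speed noise.* On the fast manoeuvre take $e=Z\mathbf k$. Then $\dot e+\omega\times e=0$, $x=Z\sin\vartheta$, $\mathbf d^\top z=\dot x$ and $\|e\|_\infty\ge(1-C\alpha)Z$.

Set $\delta=0$ and $n_\perp=-n_1\tan\vartheta\,\mathbf b$. With $\zeta=m_un_1+\kappa x$, equation (8) becomes

$$
\dot\zeta=-\frac{D_0+m_t\dot\vartheta\tan\vartheta}{m_u}\,(\zeta-\kappa x)+D_0x.
$$

For small $\alpha$, the fraction is bounded below by a positive constant, so there is a unique bounded solution on $\mathbb R$. It satisfies $|\zeta|+|\dot\zeta|\le CZ\vartheta_0$. The fraction is $P/2$-periodic and $x$ is antiperiodic, so uniqueness makes $\zeta$ antiperiodic. It then vanishes in every half-period, which improves its bound to $|\zeta|\le CPZ\vartheta_0$. By (13),

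$$
\|n\|=\frac{|n_1|}{\cos\vartheta}\le(1+C\sqrt\alpha)\frac{\kappa Z\vartheta_0}{m_u}\le(1+C\sqrt\alpha)\frac{\alpha Z}{K_\star}.
$$

Also $\dot n_\perp=O(Z)$. Since $\sigma_u\le\sigma_y$, Lemma 3 applies with

$$
Z=\min\{c,\ c\bar\delta_t,\ (1-C\sqrt\alpha)K_\star\sigma_u/\alpha\}.
$$

*Step 4: the other three uncertainties.* Keep the fast manoeuvre and $e=Z\mathbf k$. Put $f=\kappa\dot x-D_0x$, so that $f=O(Z\sqrt\alpha)$ and $\dot f=O(Z)$. Equation (8) has the following two solutions:

- $n=0$ and $\delta=f$, which uses only the surge-force bound;
- $n=\big(0,\ f\mathbf a/(m_t\rho)\big)$ and $\delta=0$, which uses only transverse velocity noise.

For drift, use the slow manoeuvre, with $n=0$, $\delta=0$, $x=0$ and $z=Z\mathbf d^\perp/\|\mathbf d\|$. Here $\mathbf d^\perp$ is $\mathbf d$ rotated by a right angle. Equation (8) holds, and

$$
\|\dot e+\omega\times e\|=\|\dot z\|\le Z\|\dot{\mathbf d}\|/\rho\le CZ\sqrt\alpha.
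$$

In all three cases $\|e\|_\infty\ge Z/\sqrt3$. One of $\bar\delta_u,\sigma_y,\bar c_1$ is at least $s/3$. The corresponding case satisfies Lemma 3 with $Z=c\min\{1,\bar\delta_t,s/\sqrt\alpha\}$. Together with Step 3, this proves (10).

*Step 5: position fixes (Remark 1).* Start both vehicles at the same point. Their positions differ from the nominal one by $\pm\int_0^tRn$.

In the two constructions with $n\ne0$, the vector $Rn$ is an antiperiodic scalar times $R(\cos\vartheta,-\sin\vartheta\,\mathbf b)$ or $R(0,\mathbf a)$. These horizontal unit vectors turn at the rate $\rho/\cos\vartheta$, and hence through a fixed angle $\Delta$ per half-period, with $|\Delta|\le1$. As complex numbers, the integrals of $Rn$ over successive half-periods form a geometric sequence with ratio $-\exp(\mathrm i\Delta)$. This ratio is bounded away from $1$, so

$$
\Big\|\int_0^tRn\Big\|\le CP\sup\|n\|\le C\sqrt\alpha\,\sigma_y.
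$$

The nominal position is therefore a valid reading in both scenarios. ∎

### Proof of Corollary 2

For the upper bound, only Step 2 changes. Let $0<\ell\le T/k$. Every point of $I$ lies in a block of $k$ adjacent subintervals of length $\ell$.

A polynomial of degree below $k$ with zero mean on each subinterval has $k$ zeros, and so vanishes. By equivalence of norms and scaling, any polynomial of degree below $k$ is bounded on the block by $C$ times the largest modulus of these means. Applying this to a Taylor polynomial of $g$ gives

$$
\sqrt\alpha\,Z\le\max_I|g|\le C\big(\sigma_u/\ell+\varepsilon+\Lambda_kZ\ell^k\big).
$$

With $\ell=c\alpha^{1/(2k)}$, the last term is absorbed by the left side. Steps 3 and 4 then give the stated upper bound.

For the lower bound, use $\vartheta=\frac{\mu P}{\sqrt2\,\pi}\sin(2\pi t/P)$, which meets the conditions of Step 1. Take $N=1$ for the slow manoeuvre and $N=\lfloor\gamma\alpha^{-1/(2k)}\rfloor$ for the fast one. For $0\le j\le k+1$ and small $\alpha$,

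$$
|\vartheta^{(j)}|\le C\sqrt\alpha\,N^{j-1}\le C\gamma^k.
$$

By (12) and induction, the components of $\dot{\mathbf d},\dots,\mathbf d^{(k)}$ along $\mathbf a,\mathbf b$ are polynomials without constant term in $\tan\vartheta,\dot\vartheta,\dots,\vartheta^{(k+1)}$. A small fixed $\gamma$ therefore enforces both derivative bounds. Step 3 now gives $\|n\|\le CZ\vartheta_0\le CZ\alpha^{(k+1)/(2k)}$, and Step 4 is unchanged. ∎

### Proof of Theorem 2

*(a)* The roll rate is absent from (5), (6) and the first row of (4). Since $s=0$, identical data give $n=0$ and $e=R^\top V$ for a constant vector $V$. Equation (7) reduces to $\kappa\dot x=Dx$ with $D\ge A_1$. Boundedness on $[0,\infty)$ forces $x\equiv0$, so the first column of $R$ is orthogonal to $V$.

Conversely, let that column be orthogonal to a fixed unit vector $V$, and put $e=ZR^\top V$. Then $x=0$ and $\mathbf d^\top z=\dot x=0$. Lemma 3 applies with $n=0$, $\delta=0$ and $Z=c\min\{1,\bar\delta_t\}$.

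*(b)* Suppose that the manoeuvre is blind. Choose the unit normal $V$ with $V_3=\cos i$, where $i\in[0,\pi/2]$. Write $R^\top V=(0,\sin\beta,\cos\beta)$. The last row of $R$ is $(-\sin\theta,0,\cos\theta)$, so

$$
\cos i=\cos\theta\cos\beta.
$$

Thus $\beta$ can be taken continuous, with $|\beta|\le i$.

If $i\le\theta_{\max}$, set $\beta_0=0$. Otherwise $\cos\beta\le\cos i/\cos\theta_{\max}\le\cos(i-\theta_{\max})$, so $|\beta|\ge i-\theta_{\max}>0$ and $\beta$ has constant sign. In that case set $\beta_0=i\,\mathrm{sgn}\,\beta$. Either way, $|\beta-\beta_0|\le\theta_{\max}$.

Since $\mathbf d$ is orthogonal to $(\sin\beta,\cos\beta)$,

$$
|\mathbf d^\top(\sin\beta_0,\cos\beta_0)|\le\|\mathbf d\|\sin\theta_{\max}.
$$

Hence $\lambda_{\min}(\Gamma)\le\sin^2\theta_{\max}\,\mathrm{tr}\,\Gamma$ on every window. For nonsingular $\Gamma$, this means $\mathrm{cond}\,\Gamma\ge\cot^2\theta_{\max}$.

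*(c)* For $0<i\le\theta_{\max}$, let the first column of $R$ be

$$
(\cos\varphi,\ \cos i\sin\varphi,\ -\sin i\sin\varphi).
$$

It stays in a fixed plane, and $\sin\theta=\sin i\sin\varphi$. Equation (11) gives

$$
\mathbf d=\frac{\dot\varphi}{\cos\theta}\,(\cos i,\ -\sin i\cos\varphi),\qquad \|\mathbf d\|=|\dot\varphi|.\tag{14}
$$

Take $i=\min\{\theta_{\max},\pi/4\}$. In one period, let a smooth $\varphi$ make $m$ equal small oscillations about $0$, move to $\pi$, repeat the oscillations there, and move to $2\pi$. Let $m\to\infty$ with the two transfers fixed, and then let the amplitude tend to zero. By (14),

$$
\Gamma/\mathrm{tr}\,\Gamma\to\mathrm{diag}(\cos^2i,\ \sin^2i).
$$

Some member of this family therefore has $\mathrm{cond}\,\Gamma<\chi$. Slowing it uniformly enforces the bounds $\Omega$ and $\Lambda$ without changing the condition number over a period.

*(d)* Put $\varphi=\varpi t$ in (14), with $\varpi$ small enough for Assumption 2. The off-diagonal integrand of $\Gamma$ is odd under $\varphi\mapsto\pi-\varphi$. Moreover,

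$$
\int_0^{2\pi}\frac{d\varphi}{1-\sin^2i\,\sin^2\varphi}=\frac{2\pi}{\cos i},\qquad \mathrm{tr}\,\Gamma=2\pi\varpi.
$$

Thus $\Gamma=2\pi\varpi\,\mathrm{diag}(\cos i,\ 1-\cos i)$, which equals $\pi\varpi I_2$ at $i=\pi/3$. ∎

### Proof of Theorem 3

The backward sweep is well posed because $\bar h$ is globally Lipschitz. Let $E_j$ be the supremum of $\|\hat\nu_c-\nu_c\|$ on $[t_j,t_{j+1})$, and let $E_0=V_{cM}$.

In cycle $j$, put $n=\nu-y$, $x=u_c-\hat x$ and $\zeta=\eta-\hat\eta=m_un_1+\kappa x$. These satisfy (7). By Lemma 1, $x$ and $\dot\zeta$ are $O(\varepsilon)$ on $I$, where $\varepsilon=s+\alpha E_{j-1}$.

On $I$, equation (4) gives

$$
\dot u_c=\mathbf d^\top\Big(\nu_{c\perp}(a)-\int_a^t\mathbf d\,u_c\Big)+O(\bar c_1).
$$

Multiply by $\mathbf d$, integrate by parts, and subtract $\Gamma\hat z=\mathcal J[\hat x]$. Since $x=(\zeta-m_un_1)/\kappa$,

$$
\Gamma\big(\nu_{c\perp}(a)-\hat z\big)=-\frac{m_u}{\kappa}\Big(\big[\mathbf d\,n_1\big]_a^{a+T}-\int_I\dot{\mathbf d}\,n_1\Big)+\int_I\mathbf d f,
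$$

for a scalar function $f=O(\varepsilon)$.

The expression in parentheses on the right has norm at most $(2\Omega+\Lambda T)\sigma_u$, and $\|\Gamma^{-1}\|\le1/(\alpha T)$. The operator $f\mapsto\Gamma^{-1}\int_I\mathbf d f$ on $\mathcal L_2(I)$, multiplied by its adjoint, equals $\Gamma^{-1}$. Its norm is thus at most $(\alpha T)^{-1/2}$. Prediction adds at most $\bar c_1(L+2T)$ to the error. Therefore

$$
E_j\le\frac{m_u}{\kappa}\Big(\Lambda+\frac{2\Omega}{T}\Big)\frac{\sigma_u}{\alpha}+C\frac{s}{\sqrt\alpha}+C\sqrt\alpha\,E_{j-1}.
$$

Choose $\alpha_0$ with $C\sqrt{\alpha_0}\le1/2$. Iteration multiplies the first two terms by at most $1+2C\sqrt\alpha$. The excess is $O(s/\sqrt\alpha)$ because $\sigma_u\le s$, and the claim follows. ∎
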